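# Sharp Lower Bounds for Lipschitzian Stability Criteria over Generalized Polyhedra in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitzian stability of a variational inequality over a generalized polyhedron is checked by one test for each pair of nested faces of the critical cone. This makes $3^m$ tests for $m$ independent active constraints with zero multipliers. In finite dimensions $2^m-1$ of them suffice. We determine which tests are needed in reflexive Banach spaces, for $C^1$ data with a surjective derivative in the parameter and a critical cone that is not a subspace. The answer depends on the Fredholm index $k$ of the Jacobian compressed to the kernel of the equality constraints. For every $k\ge1$ that occurs, a family of tests decides the Lipschitz-like property if and only if it contains all pairs of faces whose dimensions differ by $1,\dots,k+1$. It yields the exact Lipschitzian bound of all stable problems if and only if it contains all pairs whose dimensions differ by $1,\dots,k$. In particular, $3^m-2^m$ tests are indispensable when $k\ge\max\{m-1,1\}$. For a model family of operators on $\ell^2$ we also find the least total degree of polynomials whose signs decide stability on a dense set.

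**Keywords:** variational analysis, generalized polyhedral sets, parametric variational inequalities, Lipschitz-like property, critical face condition, Fredholm index, lower bounds

## 1 Introduction

Let $X$ and $Z$ be reflexive Banach spaces and let $f\colon Z\times X\to X^*$. Consider the parametric variational inequality

$$0\in f(p,x)+N(x;\Theta) \tag{1.1}$$

over the *generalized polyhedron*

$$\Theta:=\{x\in X\mid Ax=b,\ \langle x_i^*,x\rangle\le c_i\ \text{ for } i\in I\},$$

where $I$ is finite and $A$ is a bounded linear operator with closed range. Denote by $S(p)$ the solution set of (1.1), and fix $(\bar p,\bar x)\in\operatorname{gph}S$. We assume throughout that $f$ is $C^1$ around $(\bar p,\bar x)$ and that $B:=\nabla_pf(\bar p,\bar x)$ is surjective. Put $T:=\nabla_xf(\bar p,\bar x)$ and $\bar x^*:=-f(\bar p,\bar x)$.

Ban, Mordukhovich and Song [1], extending work of Henrion, Mordukhovich and Nam [5], computed the coderivative of $N(\cdot;\Theta)$ and applied it to the Lipschitz-like property of $S$ and to its exact bound. In the geometric language of Dontchev and Rockafellar [3], their condition [1, (5.2)] consists of the *face tests*

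$$\big[u\in G-F,\quad T^*u\in(G-F)^*\big]\Longrightarrow u=0, \tag{1.2}$$

one for each pair $F\subset G$ of faces of the critical cone. We ask how far this list can be shortened.

In finite dimensions most of it is redundant. By [3] and Robinson's theorem [10], stability means that certain determinants, one for each face, have the same nonzero sign. For the orthant in $\mathbb R^m$ this says that the $2^m-1$ principal minors are positive, and Rump [11] showed that no minor can be left out. The exact bound then requires only the pairs with $F=G$; see [4] for general subspace formulas of this kind. These simplifications go together with the local single-valuedness of Lipschitz-like solution maps [3, 6, 8]. In infinite dimensions single-valuedness already fails for a surjective shift.

Call $\dim(\operatorname{span}G/\operatorname{span}F)$ the *gap* of the pair $F\subset G$, and let $k$ be the Fredholm index of the compression of $T$ to $\ker A$. Suppose that the critical cone is not a subspace and that $1\le k\le\infty$. We prove the following for the class of problems of index $k$ over any given $\Theta$.

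- The tests of gaps $1,\dots,k+1$ decide stability. Each of them can be the only one of all the tests (1.2) that fails.
- The pairs of gaps $1,\dots,k$ give the exact bound of every stable problem. Omitting any one of them can cause an arbitrarily large relative error.
- The tests of gap exactly $k+1$ are the ones needed to decide stability for a dense set of operators.

No linear independence of the generators is assumed. For a model family in $\ell^2$ we also obtain a sharp lower bound for arbitrary criteria expressed by signs of polynomials. All these bounds concern the size of criteria, not the running time of algorithms.

One statement in [1] would conflict with such bounds. Theorem 5.3(ii) there asserts that, for independent generators, the criterion is equivalent to the single implication [1, (5.5)]. That implication is sufficient but not necessary. It fails at the origin for $\Theta=\mathbb R_+$ and $f(p,x)=x-p$, although $S(p)=\max\{p,0\}$ is Lipschitzian. We do not use it.

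Section 2 puts the criterion into the form we need. Section 3 identifies the redundant pairs. Section 4 contains the main construction, that of operators failing exactly one prescribed test. Section 5 derives the minimal criteria.

## 2 Preliminaries from Variational Analysis and Fredholm Theory

We write $D^*$ for the polar of a cone $D$ and $F^\perp$ for the annihilator of a set $F$. The map $S$ is *Lipschitz-like* around $(\bar p,\bar x)$ if, for some $\ell\ge0$,

$$\operatorname{dist}(x;S(p'))\le\ell\|p-p'\|$$

for all $p,p'$ near $\bar p$ and all $x\in S(p)$ near $\bar x$. The infimum of such $\ell$ is the *exact bound* $\operatorname{lip}S(\bar p,\bar x)$, which is $\infty$ when the property fails. For prenormal cones $\widehat N$ and precoderivatives $\widehat D^*$ we refer to [9].

Let $E:=\ker A$, and let $I(\bar x)$ be the set of active indices. The *critical cone* is

$$K:=\{u\in E\mid \langle\bar x^*,u\rangle=0,\ \langle x_i^*,u\rangle\le0\ \text{ for } i\in I(\bar x)\}.$$

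Put $L:=K\cap(-K)$ and $H:=K-K$. Both are closed subspaces of finite codimension in $E$. We identify $H/L$ with $\mathbb R^n$, so that $K_0:=K/L$ is a pointed polyhedral cone with nonempty interior. Its faces correspond to those of $K$. **We assume that $K$ is not a subspace**, that is, $n\ge1$. Otherwise there is only one test.

A *pair* is $\pi=(F,G)$, where $F\subset G$ are nonempty faces of $K$. Let $\Pi_j$ be the set of pairs of gap $j$; it is empty for $j>n$. Define

$$D_\pi:=G-F,\qquad C_\pi:=D_\pi\times D_\pi^*,\qquad \Sigma_\pi:=\operatorname{span}G\times F^\perp .$$

Thus test $\pi$ fails exactly when $(u,T^*u)\in C_\pi$ for some $u\ne0$. A pair $(F',G')$ lies *inside* $\pi$ if $F\subset F'\subset G'\subset G$.

The cones $D_\pi$ are precisely the cones $B_{I_M,P}\cap\ker A$ of [1, Theorem 4.1]. Indeed, given $P\subset I_M$ as there, let $G$ and $F$ be the subsets of the tangent cone to $\Theta$ on which the generators indexed by $P$ and by $I_M$, respectively, vanish. They are faces of $K$. The active inequalities outside $I_M$ are strict at some point of $F$, so $G-F=B_{I_M,P}\cap\ker A$. Conversely, take for $P$ and $I_M$ all active indices whose generators vanish on $G$ and on $F$.

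Put

$$\kappa_\pi:=\sup\{\|B^*u\|\mid (u,v)\in C_\pi,\ \|T^*u-v\|\le1\}\in[0,\infty].$$

If $D_\pi=\{0\}$, then $\kappa_\pi=0$. Otherwise

$$\frac1{\kappa_\pi}=\inf\Big\{\frac{\operatorname{dist}(T^*u;D_\pi^*)}{\|B^*u\|}\ \Big|\ u\in D_\pi,\ \|u\|=1\Big\}. \tag{2.1}$$

Since $B^*$ is bounded below, $\kappa_\pi$ is a continuous $[0,\infty]$-valued function of $(B,T)$.

**Proposition 2.1 (exact bound via pairs of faces).** *We have $\operatorname{lip}S(\bar p,\bar x)=\max_\pi\kappa_\pi$.*

**Proof.** By [1, Theorem 3.6 and the proof of Theorem 4.1], the prenormal cone to $\operatorname{gph}N(\cdot;\Theta)$ at each of its points near $(\bar x,\bar x^*)$ is one of the cones $D_\pi^*\times D_\pi$. Each of these cones occurs at points arbitrarily close to $(\bar x,\bar x^*)$.

The graph of $S$ is the inverse image of that graph under $h(p,x):=(x,-f(p,x))$, whose derivative is surjective near $(\bar p,\bar x)$. The inverse image rule [9, Corollary 1.15] gives

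$$\widehat N((p,x);\operatorname{gph}S)=\{(-\nabla_pf(p,x)^*u,\ v-\nabla_xf(p,x)^*u)\mid (u,v)\in C_\pi\},$$

where $\pi$ is the pair associated with $h(p,x)$. Hence $\|\widehat D^*S(p,x)\|$ equals $\kappa_\pi$ evaluated at the derivatives at $(p,x)$. Since $h$ is open, every $\pi$ occurs arbitrarily close to $(\bar p,\bar x)$.

For a locally closed-graph mapping between Asplund spaces, the exact bound is the limit as $\eta\downarrow0$ of the supremum of the precoderivative norms over the graph points within distance $\eta$ of the reference point [9, Theorem 4.7]. The continuity of $\kappa_\pi$ completes the proof. △

Let $T_E\colon E\to E^*$ be the compression $x\mapsto(Tx)|_E$. For $k\in\mathbb Z\cup\{\infty\}$, denote by $\mathcal T_k$ the set of bounded operators $T\colon X\to X^*$ for which $T_E$ has closed range of finite codimension and

$$\dim\ker T_E-\operatorname{codim}T_E(E)=k.$$

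This set is open and invariant under finite-rank perturbations; see [7, Chapter IV] for the facts on semi-Fredholm operators used here. If $X$ is a Hilbert space and $\dim E=\infty$, shifts show that every $\mathcal T_k$ is nonempty.

The union of the sets $\mathcal T_k$ is described by the *kernel well-posedness* of [1, Definition 5.4]. This is because an operator on a reflexive space has finite-dimensional kernel and closed range exactly when it maps no normalized weakly null sequence to a norm null one.

For $\pi=(F,G)$ define

$$R_\pi\colon\operatorname{span}G\to(\operatorname{span}F)^*,\qquad R_\pi u:=(T^*u)|_{\operatorname{span}F}.$$

Its kernel consists of the vectors $u$ with $(u,T^*u)\in\Sigma_\pi$.

**Lemma 2.2 (index of a pair).** *Let $T\in\mathcal T_k$ and $\pi\in\Pi_g$. Then $R_\pi$ has finite-dimensional kernel, closed range and index $g-k$. In particular, $\dim\ker R_\pi\ge g-k$. Moreover, $\kappa_\pi<\infty$ if and only if test $\pi$ holds.*

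**Proof.** The operator $R_\pi$ is the composition of the inclusion $\operatorname{span}G\to E$, the operator $T_E^*$, and the restriction $E^*\to(\operatorname{span}F)^*$. Their indices are $-\operatorname{codim}_E\operatorname{span}G$, $-k$ and $\operatorname{codim}_E\operatorname{span}F$, which add up to $g-k$.

If the test fails, then $\kappa_\pi=\infty$ by (2.1). Conversely, if $\kappa_\pi=\infty$, there are unit vectors $u_i\in D_\pi$ with $\operatorname{dist}(T^*u_i;D_\pi^*)\to0$. Then $R_\pi u_i\to0$, so a subsequence of $(u_i)$ converges in norm. Its limit violates the test. △

Thus for $T\in\mathcal T_k$ the map $S$ is Lipschitz-like if and only if all the tests hold. We then call $T$ *stable*. If $k<0$, every test of gap zero fails, so only $k\ge0$ is of interest.

## 3 Redundant Pairs of Critical Faces

Let $\pi=(F,G)$ have gap $g\ge1$. Its *walls* are the pairs of gap $g-1$ inside $\pi$. They have the form $(F,G')$ with $G'$ a facet of $G$, or $(F',G)$ with $F$ a facet of $F'$. Enumerate them as $\pi_1,\pi_2,\dots$.

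**Lemma 3.1 (description by walls).** *There are continuous linear functionals $\lambda_j$ on $\Sigma_\pi$, one for each wall, such that*

$$C_\pi=\{z\in\Sigma_\pi\mid\lambda_j(z)\ge0\ \text{ for all } j\},\qquad \ker\lambda_j=\Sigma_{\pi_j}.$$

*For $z\in C_\pi$ they have the following properties.*

**(i)** *If $\lambda_j(z)=0$, then $z\in C_{\pi_j}$.*

**(ii)** *Suppose that $z\in C_{\pi'}$ with $\pi'$ inside $\pi$. If no $\lambda_j$ vanishes at $z$, then $\pi'=\pi$. If exactly one $\lambda_j$ vanishes at $z$, then $\pi'\in\{\pi,\pi_j\}$.*

**Proof.** The cone $D_\pi/\operatorname{span}F$ is pointed, polyhedral and $g$-dimensional, and its faces correspond to the faces between $F$ and $G$. For a wall $(F,G')$, let $\lambda_j(u,v)\ge0$ be the inequality of the facet $G'$ of $G$, applied to $u$. For a wall $(F',G)$, put $\lambda_j(u,v):=-\langle v,x\rangle$ with a fixed $x\in F'\setminus F$. The first group describes $D_\pi$ by its facets. The second describes $D_\pi^*$ by the extreme rays of $D_\pi/\operatorname{span}F$.

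To prove (i), let $z=(u,v)$. For a wall $(F,G')$, write $u=x-y$ with $x\in G$ and $y\in F$. Then $x\in G\cap\operatorname{span}G'=G'$, so $u\in G'-F$, while $v\in D_\pi^*\subset(G'-F)^*$. For a wall $(F',G)$, the functional $v$ vanishes on $F'$, so $v\in(G-F')^*$, while $u\in D_\pi\subset G-F'$.

For (ii), let $\pi'=(F',G')$. Every facet of $G$ containing $G'$ gives a functional vanishing at $z$. So does every face of $F'$ having $F$ as a facet. There is at least one such functional if $\pi'\neq\pi$, and there are at least two if the gap of $\pi'$ is at most $g-2$. △

The next proof uses the same idea as the passage to a basic solution in linear programming.

**Theorem 3.2 (redundancy of large gaps).** *Let $T\in\mathcal T_k$ with $k\ge0$.*

**(i)** *If the tests of gaps $1,\dots,k+1$ hold, then $T$ is stable.*

**(ii)** *If $T$ is stable, then $\max_\pi\kappa_\pi$ is attained at a pair of gap at most $k$. For $k\ge1$ this gap can be taken positive.*

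**Proof.** Every pair $\pi'$ of gap zero is a wall of some $\pi\in\Pi_1$. Such a $\pi$ has two walls, and the functional of $\pi'$ vanishes on $C_{\pi'}=\Sigma_{\pi'}$. Hence

$$C_{\pi'}\subset C_\pi\cup(-C_\pi). \tag{3.1}$$

It follows that test $\pi$ implies test $\pi'$ and that $\kappa_{\pi'}\le\kappa_\pi$.

For (i), suppose that $u$ violates a test $\pi$ of gap $g\ge k+2$. By Lemma 2.2 there is $w\in\ker R_\pi$ independent of $u$. Put $u_\theta:=u\cos\theta+w\sin\theta\ne0$. The continuous function $\min_j\lambda_j(u_\theta,T^*u_\theta)$ is nonnegative when $u_\theta=u$ and nonpositive when $u_\theta=-u$, so it has a zero. By Lemma 3.1(i), a test of gap $g-1$ fails. Repeating the argument gives a failed test of gap $k+1$.

For (ii), let $\pi$ have gap $g\ge k+1$, take $(u,v)\in C_\pi$, and choose $0\ne w\in\ker R_\pi$. The numbers $t$ with

$$(u+tw,\ v+tT^*w)\in C_\pi$$

form a closed interval containing zero. This interval is bounded, since otherwise $w$ or $-w$ would violate test $\pi$. Along it the residual $T^*u-v$ is unchanged. The convex function $\|B^*(u+tw)\|$ is at least $\|B^*u\|$ at one of the endpoints, and some $\lambda_j$ vanishes there. Therefore $\kappa_\pi\le\max_j\kappa_{\pi_j}$. Induction on the gap and (3.1) finish the proof. △

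**Remark 3.3 (further redundancy for index zero).** For $k=0$, regard $\Pi_1$ as the edge set of a graph on the faces. Then the tests along any spanning tree suffice. This is a form of Robinson's coherent orientation condition [10].

Indeed, by (3.1) these tests imply test $(L,L)$, so $R_{(L,L)}$ is bijective. Eliminating the component of $u$ in $L$ turns all tests into those of an $n\times n$ matrix over $K_0$. By Cramer's rule, a test $(F,G)$ of gap one holds exactly when the compressions of this matrix to the spans of the two faces have determinants of the same nonzero sign. The tests along a tree therefore imply all tests of gap one, and Theorem 3.2(i) applies. For $K_0=\mathbb R^m_+$ this leaves $2^m-1$ tests.

## 4 Operators Failing a Single Face Test

We now show that no redundancy of the kind in Remark 3.3 remains when $k\ge1$. The first lemma is finite-dimensional. In it, faces, pairs and the sets $C_\pi,\Sigma_\pi\subset\mathbb R^n\times\mathbb R^n$ refer to $K_0$.

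**Lemma 4.1 (subspaces isolating one pair).** *Let $\pi=(F,G)$ have gap $g\ge1$. There are a subspace $W\subset\mathbb R^n\times\mathbb R^n$ and a nonzero vector $y\in W\cap C_\pi$ with the following properties.*

**(a)** *$W$ is the graph of a linear map defined on a subspace of $\mathbb R^n$. Its dimension is $n-g+1$ if $g\ge2$, and at least $n-1$ if $g=1$.*

**(b)** *$W\cap\Sigma_\pi=\mathbb Ry$.*

**(c)** *If $W\cap C_{\pi'}\ne\{0\}$, then $\pi'$ lies inside $\pi$ and $y\in C_{\pi'}$.*

*One can arrange that all $\lambda_j(y)$ are positive. If $g\ge2$, one can instead arrange that one prescribed $\lambda_j(y)$ is zero and the others are positive.*

**Proof.** *Step 1: construction.* Decompose $\mathbb R^n$ orthogonally as $U\oplus M\oplus V$, where

$$U:=\operatorname{span}F,\qquad U\oplus M=\operatorname{span}G,\qquad V:=G^\perp.$$

Let $Q$ be the projection of $G$ onto $M$, and let $Q^*$ be its polar in $M$. Both cones are pointed and have nonempty interior in $M$. We have $D_\pi=U\oplus Q$ and $D_\pi^*=V\oplus Q^*$, and the inequalities $\lambda_j\ge0$ are the facet inequalities of $Q\times Q^*$.

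Choose $(a_1,b_1)$ in the interior of $Q\times Q^*$, or in the relative interior of the prescribed facet. Then $a_1,b_1\ne0$, and at least one of them is an interior point of its cone. Choose $a_2\in\operatorname{int}Q$ and $b_2\in\operatorname{int}Q^*$. If $g\ge2$, take $a_2$ independent of $a_1$ and $b_2$ independent of $b_1$. Finally, choose $e\in\operatorname{ri}F$ and $e'\in K_0^*$ with $K_0\cap\{e'\}^\perp=G$. Then $e\in U$ and $e'\in V$.

For $\varepsilon>0$, let $W$ consist of the vectors $(u,v)$ given by

$$\begin{aligned}u&=-te+w_U+\varepsilon(ta_1-sa_2+w_V),\\ v&=-te'+w_V+\varepsilon(tb_1+sb_2+w_U),\end{aligned} \tag{4.1}$$

where $t,s\in\mathbb R$ and $w=w_U+w_V\in U\oplus V$ satisfy

$$\langle e+e',w\rangle=\varepsilon s,\qquad\text{and also } s=0\ \text{ if } g=1. \tag{4.2}$$

Let $y$ correspond to $(t,s,w)=(1,0,0)$. Then $\lambda_j(y)=\varepsilon\lambda_j(a_1,b_1)$, so these numbers have the required signs.

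If $u=0$, then the $M$-component of $u$ gives $t=s=0$, and the other two components give $w=0$. Counting parameters now proves (a). If $(u,v)\in\Sigma_\pi$, then $w_V=w_U=0$, and $s=0$ by (4.2). This proves (b). It remains to prove (c) for small $\varepsilon$.

*Step 2: localization.* Every $(u,v)\in C_{\pi'}$ satisfies $\langle u,v\rangle\le0$. By (4.1) and (4.2),

$$\langle u,v\rangle=\varepsilon\|w\|^2+\varepsilon^2q(t,s),\qquad q(t,s):=\langle ta_1-sa_2,\ tb_1+sb_2\rangle-ts.$$

The coefficient of $s^2$ in $q$ is $-\langle a_2,b_2\rangle>0$. Hence a nonzero element of $W\cap C_{\pi'}$ has $t\ne0$. After scaling to $t=\pm1$, it satisfies $|s|\le c$ and $\|w\|^2\le c\varepsilon$, with $c$ independent of $\varepsilon$.

Suppose that (c) fails along a sequence $\varepsilon_i\downarrow0$. Passing to a subsequence, we may assume that it fails for one pair $\pi'=(F',G')$. We may also assume that the corresponding nonzero vectors $(u_i,v_i)\in C_{\pi'}$ have the same $t\in\{1,-1\}$, that $s_i\to\bar s$, and that $w_i\to0$. With $D':=G'-F'$, passing to the limit gives

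$$-te\in D',\qquad -te'\in(D')^*. \tag{4.3}$$

The first inclusion yields $e\in K_0\cap\operatorname{span}G'=G'$, and the second yields $e'\perp F'$. Consequently

$$F\subset G',\qquad F'\subset G. \tag{4.4}$$

*Step 3: the case $t=1$.* By (4.3), $e+x\in F'$ for some $x\in G'$. Since $F'$ is a face, $e\in F'$, and so $F\subset F'$. Also $e'$ is nonnegative on $G'$ by (4.3) and nonpositive on $K_0$, so $G'\subset G$. Thus $\pi'$ lies inside $\pi$, and $C_{\pi'}\subset\Sigma_\pi$. By (b), $(u_i,v_i)=y$. So (c) holds for $\pi'$, a contradiction.

*Step 4: the case $t=-1$.* Remove the $U$-component of $u_i$ and the $V$-component of $v_i$, and divide by $\varepsilon_i$. The polyhedral cones $D'+U$ and $(D')^*+V$ are closed, so in the limit

$$\bar a:=-a_1-\bar sa_2\in D'+U,\qquad \bar b:=-b_1+\bar sb_2\in(D')^*+V.$$

Both vectors lie in $M$. Both are nonzero, by independence if $g\ge2$ and because $\bar s=0$ if $g=1$.

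By (4.4), the face $G'':=G\cap G'$ contains $F$ and $F'$. Write $\bar a=x-x'+z$ with $x\in G'$, $x'\in F'$ and $z\in U$. Then $x=\bar a+x'-z\in\operatorname{span}G$, so $x\in G''$. Since $V\perp G$, the vector $\bar b$ is nonpositive on $G''$ and vanishes on $F'$. It also vanishes on $U$.

We have $-\bar b\in\operatorname{int}Q^*$ if $\bar s<0$, and $-\bar a\in\operatorname{int}Q$ if $\bar s>0$. If $\bar s=0$, one of these inclusions holds by the choice of $(a_1,b_1)$.

Suppose that $-\bar b\in\operatorname{int}Q^*$. Then $\bar b$ is positive on $G\setminus F$, so $G''=F$. Hence $x,x'\in F$ and $\bar a\in U\cap M=\{0\}$, a contradiction.

Suppose that $-\bar a\in\operatorname{int}Q$. Write $-\bar a=x_0+z_0$ with $x_0\in\operatorname{ri}G$ and $z_0\in U$. Then

$$x_0+x=x'-z-z_0$$

is a point of $\operatorname{ri}G$ lying in $\operatorname{span}G''$, so $G''=G$. Thus $\bar b$ is nonpositive on $G$ and vanishes at this relative interior point. It follows that $\bar b\in V\cap M=\{0\}$, again a contradiction. This proves (c). △

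We next realize these subspaces by operators on $X$. For $u\in H$ and $v\in L^\perp$, let $[u],[v]\in\mathbb R^n$ represent the class of $u$ in $H/L$ and the functional induced by $v$ on $H/L$. Membership of $(u,v)$ in $C_\pi$ or $\Sigma_\pi$, and the values $\lambda_j(u,v)$, are determined by $([u],[v])$.

**Lemma 4.2 (realization by finite-rank perturbations).** *Let $T_0\in\mathcal T_k$ with $k\ge0$. Let $\Lambda\colon P\to\mathbb R^n$ be linear, where $P\subset\mathbb R^n$ is a subspace with $\dim P\ge n-k$. Then there is a finite-rank perturbation $T$ of $T_0$ such that $u\mapsto([u],[T^*u])$ maps*

$$\{u\in H\mid T^*u\in L^\perp\}$$

*bijectively onto the graph of $\Lambda$.*

**Proof.** Let $R\colon L\to L^*$ be the operator $R_{(L,L)}$ of $T_0$, and put $d:=\dim\ker R$. By Lemma 2.2, $R(L)$ has codimension $d+k$. Write $H=L_0\oplus H_1\oplus H_2$, where $L_0$ is a closed complement of $\ker R$ in $L$, and $u\mapsto[u]$ maps $H_1$ bijectively onto $P$. Then

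$$\dim H_2=d+n-\dim P\le d+k.$$

Define a bounded operator $J\colon H\to H^*$ as follows.

- On $L_0$, put $Ju:=(T_0^*u)|_H$.
- On $H_1$, let $Ju$ be the functional $h\mapsto\langle\Lambda[u],[h]\rangle$.
- Send a basis of $H_2$ to functionals whose restrictions to $L$ are independent modulo $R(L)$.

Then $(Ju)|_L=0$ exactly when $u\in H_1$. The operator $u\mapsto Ju-(T_0^*u)|_H$ has finite rank. By the Hahn–Banach theorem it is the compression of a finite-rank operator $X\to X^*$. Adding that operator to $T_0^*$ defines the required $T^*$. △

**Theorem 4.3 (failure of exactly one prescribed test).** *Let $T_0\in\mathcal T_k$ with $1\le k\le\infty$, and let $\pi$ be a pair of gap $g$ with $1\le g\le k+1$. Then some finite-rank perturbation $T$ of $T_0$ fails test $\pi$ and passes every other test. Moreover, $\ker R_\pi$ is spanned by a vector $\bar u$ with $\lambda_j(\bar u,T^*\bar u)>0$ for all $j$.*

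**Proof.** Take $W$ and $y$ from Lemma 4.1 with all $\lambda_j(y)>0$. Since $k\ge\max\{g-1,1\}$, we have $\dim W\ge n-k$. Let $T$ realize $W$ as in Lemma 4.2.

For every pair $\pi'$ we have $L\subset D_{\pi'}\subset H$. Hence test $\pi'$ fails exactly when $W\cap C_{\pi'}\ne\{0\}$. By Lemma 4.1(c) and Lemma 3.1(ii), this happens only for $\pi'=\pi$. The statement about $\ker R_\pi$ follows from Lemma 4.1(b). △

**Example 4.4 (one failure among 27 tests).** Let $X=\ell^2$, $\Theta=\{x\mid x_1,x_2,x_3\ge0\}$ and $\bar x=\bar x^*=0$. Define $T\in\mathcal T_1$ by

$$T^*u=(u_3-u_2,\ -u_2,\ -u_3,\ u_1+u_2+u_3,\ u_4,\ u_5,\dots).$$

The cones $D_\pi$ are the 27 products $D_1\times D_2\times D_3\times\ell^2$ with $D_i\in\{\{0\},\mathbb R_+,\mathbb R\}$. A violating vector must satisfy $u_i=0$ for $i\ge4$, $u_1+u_2+u_3=0$ and $u_2,u_3\ge0$. Then $u_1<0$, which forces $D_1=\mathbb R$ and $u_2=u_3>0$. So the only failed test is the one for $\mathbb R\times\mathbb R_+^2\times\ell^2$, which is violated by $(-2,1,1,0,\dots)$.

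## 5 Minimal Criteria for Lipschitzian Stability over Generalized Polyhedra

Fix $X$, $\Theta$ and $(\bar x,\bar x^*)$. Every operator $T$ arises from the affine data

$$f(p,x)=T(x-\bar x)-\bar x^*-p,\qquad Z=X^*,\quad\bar p=0, \tag{5.1}$$

and all the examples below can be taken in this form.

**Theorem 5.1 (minimal families of face tests).** *Suppose that $K$ is not a subspace, that $1\le k\le\infty$, and that $\mathcal T_k\neq\emptyset$. Let $\mathcal P$ be a family of pairs.*

**(i)** *The tests in $\mathcal P$ characterize stability on $\mathcal T_k$ if and only if $\mathcal P$ contains every pair of gap $1,\dots,k+1$.*

**(ii)** *The formula $\operatorname{lip}S(\bar p,\bar x)=\max_{\pi\in\mathcal P}\kappa_\pi$ holds for all problems with stable $T\in\mathcal T_k$ if and only if $\mathcal P$ contains every pair of gap $1,\dots,k$. If such a pair is missing, there is a bounded sequence of stable operators in $\mathcal T_k$ for which the exact bounds of the problems (5.1) tend to infinity, while all $\kappa_\pi$ with $\pi\in\mathcal P$ stay bounded.*

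**(iii)** *The tests in $\mathcal P$ characterize stability on some dense subset of $\mathcal T_k$ if and only if $\mathcal P\supset\Pi_{k+1}$.*

**Proof.** Assertion (i) follows from Theorems 3.2(i) and 4.3. Sufficiency in (ii) follows from Proposition 2.1 and Theorem 3.2(ii).

For the remaining assertions we first show that, if $\pi$ has gap at most $k$, then $R_\pi$ is injective on an open dense subset of $\mathcal T_k$. An injective $R_\pi$ is bounded below, which gives openness. For density, let $u_1,\dots,u_d$ be a basis of $\ker R_\pi$, with biorthogonal functionals $\varphi_i\in X^*$. The index of $R_\pi$ is nonpositive, so there are $\psi_1,\dots,\psi_d\in X^*$ whose restrictions to $\operatorname{span}F$ are independent modulo the range of $R_\pi$. For every $\delta\ne0$ the perturbation

$$T_\delta^*u:=T^*u+\delta\sum_{i=1}^d\varphi_i(u)\psi_i \tag{5.2}$$

makes $R_\pi$ injective.

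To prove necessity in (ii), let $\pi\notin\mathcal P$ have gap between $1$ and $k$. Take $T$ from Theorem 4.3 and perturb it by (5.2). For $\pi'\ne\pi$, the number $\kappa_{\pi'}$ is finite at $T$, so it stays bounded as $\delta\to0$. Test $\pi$ holds for $\delta\neq0$. Thus $T_\delta$ is stable for small $\delta\ne0$. Since $\kappa_\pi=\infty$ at $T$, continuity gives $\kappa_\pi\to\infty$ as $\delta\to0$.

For sufficiency in (iii), note that all tests of gap at most $k$ hold on an open dense subset of $\mathcal T_k$. On that subset, stability is decided by $\Pi_{k+1}$, by Theorem 3.2(i).

For necessity in (iii), let $\pi\in\Pi_{k+1}\setminus\mathcal P$, and take $T$ and $\bar u$ from Theorem 4.3. The operator $R_\pi$ has index one and a one-dimensional kernel, so it is surjective. For every $T'$ close to $T$, the corresponding kernel therefore contains a vector $u'$ close to $\bar u$. The strict inequalities $\lambda_j(u',T'^*u')>0$ persist, so $T'$ fails test $\pi$. It passes all other tests by the continuity of the $\kappa_{\pi'}$. Hence $\mathcal P$ gives the wrong answer on a nonempty open subset of $\mathcal T_k$. △

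**Corollary 5.2 (number of indispensable tests).** *In the setting of Theorem 5.1, suppose that the active generators are linearly independent on $\ker A$, and that $m\ge1$ of them have zero multipliers. Then the least number of face tests characterizing stability on $\mathcal T_k$ is*

$$\sum_{j=1}^{\min\{k+1,\,m\}}\binom mj2^{m-j}.$$

*This number equals $3^m-2^m$ when $k\ge m-1$.*

**Proof.** Here $K_0$ is linearly isomorphic to $\mathbb R^m_+$, so $|\Pi_j|=\binom mj2^{m-j}$. △

We finally allow criteria that are not built from the tests (1.2). Let $K_0\subset\mathbb R^n$ be any pointed polyhedral cone with nonempty interior. Let $1\le k\le n-1$ and $r:=n-k$. Take

$$X=\mathbb R^n\oplus\ell^2,\qquad\Theta=K_0\times\ell^2,\qquad\bar x=\bar x^*=0.$$

For a $2n\times r$ matrix $\omega$ with $n\times r$ blocks $\omega_1,\omega_2$, define

$$T_\omega^*(u',c,u''):=(\omega_2c,\ u'-\omega_1c,\ u''),\qquad u'\in\mathbb R^n,\ c\in\mathbb R^r,\ u''\in\ell^2. \tag{5.3}$$

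Here $\ell^2$ is split as $\mathbb R^r\oplus\ell^2$ in the argument and as $\mathbb R^n\oplus\ell^2$ in the value. For $\omega=0$ the operator (5.3) has kernel of dimension $r$ and range of codimension $n$. Hence $T_\omega\in\mathcal T_k$ for all $\omega$. With $C_\pi\subset\mathbb R^{2n}$ as in Lemma 4.1,

$$T_\omega\text{ fails test }\pi\iff\omega c\in C_\pi\ \text{ for some } c\ne0. \tag{5.4}$$

For $\pi\in\Pi_g$, fix a linear surjection $\rho_\pi\colon\mathbb R^{2n}\to\mathbb R^{n-g}$ with kernel $\Sigma_\pi$. For $\pi\in\Pi_k$, put

$$\Delta_\pi(\omega):=\det(\rho_\pi\omega).$$

We say that finitely many nonzero polynomials in $\omega$ *decide stability* on a set $\Omega$ if, for $\omega\in\Omega$, the stability of $T_\omega$ depends only on their signs at $\omega$. Their *total degree* is the sum of their degrees.

**Theorem 5.3 (least degree of a polynomial criterion).** *Consider the family (5.3) with $1\le k\le n-1$.*

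**(i)** *The polynomials $\Delta_\pi$, $\pi\in\Pi_k$, decide stability on the open dense set where none of them vanishes.*

**(ii)** *If some polynomials decide stability on a dense set, then each $\Delta_\pi$ divides one of them.*

*Consequently the least total degree of polynomials deciding stability on a dense set is $(n-k)|\Pi_k|$. This number is also a lower bound for polynomial criteria valid for all $\omega$.*

**Proof.** Each $\Delta_\pi$ is the determinant of an $r\times r$ matrix of independent linear forms, so it is irreducible of degree $r$. It determines $\Sigma_\pi$ as the set of $z$ for which it vanishes on all matrices with first column $z$. Hence different pairs give nonproportional polynomials, and the last assertions follow from (i) and (ii).

Let $\sigma\in\Pi_{k+1}$ have walls $\sigma_j$, and extend its functionals $\lambda_j$ linearly to $\mathbb R^{2n}$. Let $c(\omega)\in\mathbb R^r$ be the vector of signed maximal minors of the $(r-1)\times r$ matrix $\rho_\sigma\omega$. The map $(\rho_\sigma,\lambda_j)$ has kernel $\Sigma_{\sigma_j}$. Expanding a determinant along its last row therefore gives

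$$\lambda_j(\omega c(\omega))=\alpha_j\Delta_{\sigma_j}(\omega)$$

with constants $\alpha_j\ne0$. If $c(\omega)\ne0$, it spans the kernel of $\rho_\sigma\omega$. In that case (5.4) shows that

$$\text{test }\sigma\text{ fails}\iff\text{the numbers }\alpha_j\Delta_{\sigma_j}(\omega)\text{ are all }\ge0\text{ or all }\le0. \tag{5.5}$$

Suppose that no $\Delta_\pi$ vanishes at $\omega$. Every pair of gap at most $k$ lies inside some $\pi\in\Pi_k$, so its cone is contained in $\Sigma_\pi$ and its test holds. The tests of gap $k+1$ are decided by (5.5). Theorem 3.2(i) now gives (i).

To prove (ii), fix $\pi\in\Pi_k$. Since $k<n$, it is a wall of some $\sigma\in\Pi_{k+1}$, say $\pi=\sigma_1$. The gap of $\sigma$ is at least two. Apply Lemma 4.1 to $\sigma$, with $\lambda_1(y)=0$ and $\lambda_j(y)>0$ for $j\ne1$. The resulting subspace $W$ has dimension $r$. Let the columns of $\bar\omega$ be a basis of $W$.

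By Lemma 4.1(c) and Lemma 3.1(ii), all tests other than $\sigma$ and $\pi$ hold at $\bar\omega$, and hence near $\bar\omega$. By Lemma 4.1(b), $\bar\omega c(\bar\omega)$ is a nonzero multiple of $y$. So near $\bar\omega$ the numbers $\alpha_j\Delta_{\sigma_j}$ with $j\neq1$ are nonzero and have a common sign. Test $\pi$ holds wherever $\Delta_\pi\ne0$. It now follows from (5.5) that, near $\bar\omega$, the operator $T_\omega$ is stable for one strict sign of $\Delta_\pi(\omega)$ and unstable for the other.

Lemma 4.1(b) also shows that $\rho_\pi\bar\omega$ has a one-dimensional kernel. Hence $\nabla\Delta_\pi(\bar\omega)\ne0$. Near $\bar\omega$, the zero set of $\Delta_\pi$ is thus a smooth hypersurface separating stable operators from unstable ones.

Let $\Phi$ be the product of polynomials deciding stability on a dense set. If $\Phi$ were nonzero at a point of this hypersurface, all their signs would be constant near that point, which is impossible. So $\Phi$ vanishes on the hypersurface near $\bar\omega$. Coprime polynomials have a common real zero set of codimension at least two (see [2]). Since $\Delta_\pi$ is irreducible, it divides $\Phi$, and hence one of the factors. △

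For $K_0=\mathbb R^m_+$ the least total degree in Theorem 5.3 is

$$(m-k)\binom mk2^{m-k}.$$

These $m$ numbers, for $k=0,\dots,m-1$, add up to $2m\,3^{m-1}$. When $m\ge3$, the term for $k=1$ is at least the term for $k=0$. So for every $m\ge3$ there is an index $k\ge1$ at which every polynomial criterion for the family (5.3) has total degree at least $2\cdot3^{m-1}$. By comparison, the principal minors that decide stability over $\mathbb R^m_+$ in $\mathbb R^m$ have total degree $m2^{m-1}$.
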